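\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\bL{{\mathbf L}}
\def\bJ{{\mathbf J}}
\def\ba{{\mathbf a}}
\def\bi{{\mathbf i}}

\begin{document}

\title[Sharp approximations for scan statistics]{Sharp approximations for extremes of 1-dependent fields and for discrete scan statistics in block-factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We approximate the distribution of the maximum of a stationary $1$-dependent sequence to every order, for all exceedance probabilities $p<1/4$. The threshold $1/4$ and the leading constant of the error are best possible. For a block-factor scan statistic on $L\times L$ blocks, the error of Am\u arioarei and Preda is reduced from order $L^{-1}$ to $L^{-2}$ using the same four probabilities, and to $L^{-2k}$ using boxes of side at most $2k$. These rates are optimal for block-factor fields. The results extend to every dimension.
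\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
\noindent
Let $X_{i,j}$, $1\le i\le N_1$, $1\le j\le N_2$, be real random variables. Sliding an $m_1\times m_2$ window over the grid produces the moving sums and the \emph{two-dimensional discrete scan statistic}
\[
Y_{i,j}=\sum_{s=0}^{m_1-1}\sum_{t=0}^{m_2-1}X_{i+s,j+t},\qquad
S=\max_{\substack{1\le i\le N_1-m_1+1\\ 1\le j\le N_2-m_2+1}}Y_{i,j}.
\]
Tests for clustering require the distribution of $S$, which can rarely be computed exactly (see \citet{Glaz2001}).

\citet{AP2014}, following \citet{HP2006}, approximate this distribution when the $X_{i,j}$ form a block-factor of an i.i.d. field. Their main theorem, which comes from \citet{Haiman} and \citet{Am2012}, concerns a stationary $1$-dependent sequence $(W_i)$. If $q_m=\PP(\max_{i\le m}W_i\le x)$ and $p=1-q_1\le\alpha\le0.1$, then
\begin{equation}\label{old}
\left|q_m-\frac{2q_1-q_2}{[1+q_1-q_2+2(q_1-q_2)^2]^m}\right|
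\le\big[m+3+(\Gamma(\alpha)+mK(\alpha))p\big]p^2,
\end{equation}
with explicit functions $\Gamma>0$ and $K\ge11$. Applied once along each axis of a region of $L_1\times L_2$ blocks, Eq.~\eqref{old} gives an error bound of order $L_1^2L_2p^2$, where $p$ now refers to one block. The iteration is carried to higher dimensions in \citet{AP2013} and \citet{Am2014}. The strongest refinement of Eq.~\eqref{old} known to us is \citet[Theorem 2.5]{Am2012}. It uses $q_1,\dots,q_4$, again requires $p\le0.1$, and has error $(\Gamma(\alpha)+mK(\alpha))p^3$.

Two other lines of work are related. Product-type formulas for scan statistics go back to \citet{Naus1982}, and two-dimensional versions appear in \citet{Chen1996} and \citet{Bout2000}. In statistical mechanics such formulas constitute the finite lattice method of \citet{deNeef}. For events with a dependency graph, \citet{Mann2025} and \citet{Liu2026} give approximation algorithms based on cluster expansions and on decay of correlations. The condition of \citet{Liu2026} is $4ep(D+1)^2\le1$, where $D$ is the degree. It places no restriction on the size of the region, but it requires $p<0.011$ on the line and $p<0.0012$ for the planar blocks considered here.

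The formulas we use are of the classical product type; our contribution is the error analysis. We show that $q_{2k}(q_{2k}/q_{2k-1})^{m-2k}$ approximates $q_m$ with a logarithmic error that decays geometrically in $k$ whenever $p<1/4$. The value $1/4$ is the threshold of \citet{Shearer} for the mere positivity of $q_m$, and geometric decay can fail at every $p\ge1/4$. For small $p$ the error is at most $(1+O(p))mp^{k+1}$, and the constant $1$ is exact for every $k$. In two dimensions we replace $L_1^2L_2p^2$ by $L_1L_2p^{k+1}$. We also obtain an error of the optimal order $(L_1L_2)^{-k}$ with no condition on the level $x$.

Section~\ref{sec2} describes the model. The error bounds are stated and proved in Section~\ref{sec3}. Section~\ref{sec4} contains the examples that establish optimality and a numerical comparison.

\section{Block-factor type model and 1-dependent fields}\label{sec2}
\noindent
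We keep the model of \citet{AP2014}. The variables $\tilde X_{i,j}$, $i,j\ge1$, are i.i.d., $T$ is measurable, and
\[
X_{i,j}=T\big(\tilde X_{i+s,j+t}:\ 0\le s<c_1,\ 0\le t<c_2\big).
\]
For $s\in\{1,2\}$ assume that $h_s=m_s+c_s-2\ge1$ and $N_s=L_sh_s+m_s-1$, with $L_s$ a positive integer. Then $S$ is the largest of the block maxima
\[
V_{a,b}=\max\{Y_{i,j}:\ (a-1)h_1<i\le ah_1,\ (b-1)h_2<j\le bh_2\}
\]
with $a\le L_1$ and $b\le L_2$.

Call a stationary field $(V_\bi)$, $\bi\in\{1,2,\dots\}^d$, \emph{$1$-dependent along the axes} if the families $\{V_\bi:i_j\le t\}$ and $\{V_\bi:i_j\ge t+2\}$ are independent for all $j$ and $t$. For $d=1$ this is ordinary $1$-dependence. The block maxima have this property, because $V_{a,b}$ involves only the $\tilde X_{i,j}$ with $(a-1)h_1<i\le(a+1)h_1$ and $(b-1)h_2<j\le(b+1)h_2$. No other feature of the model will be used.

Fix a level $x$ and integers $\bL=(L_1,\dots,L_d)$, and put
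\[
Q(\ba)=\PP(V_\bi\le x\text{ for all }\bi\le\ba),\qquad p=1-Q(1,\dots,1),\qquad M=L_1\cdots L_d .
\]
Thus $\PP(S\le x)=Q(L_1,L_2)$, and the quantities $Q_{uv}$ of \citet{AP2014} are $Q(u-1,v-1)$. Splitting along one axis after another shows that the $V_\bi$ with all coordinates odd are independent. Hence
\begin{equation}\label{apriori}
Q(\bL)\le\bar Q:=(1-p)^{M/2^d}.
\end{equation}
The case $p=0$ is trivial, and we assume $p>0$ throughout.

\section{Approximation and error bounds}\label{sec3}
\noindent
We begin with a stationary $1$-dependent sequence $(W_i)_{i\ge1}$. Set $q_{-1}=q_0=1$ and $r_n=q_n/q_{n-1}$. For $p<1/4$ define
\[
\theta=1-\sqrt{1-4p},\qquad \kappa=\frac{\theta}{2-\theta},\qquad
\gamma_n=[z^n]\frac1{1-\kappa z-\kappa z^2}=\sum_{j}\binom{j}{n-j}\kappa^j .
\]
Then $\kappa\le\theta<1$, $p=\frac\theta2(1-\frac\theta2)$ and $\kappa=p(1+\kappa)^2$. Let
\[
\varepsilon_2=\kappa^2,\qquad
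\varepsilon_n=\min\{\theta^{\lfloor n/2\rfloor+1},\gamma_{n+1}\}\quad(n\ne2),\qquad
\eta_n=\frac{\varepsilon_n}{1-\varepsilon_n}.
\]

\begin{theorem}\label{T1}
If $p<1/4$, then $r_n$ converges to a limit $r\ge1-\theta/2$, and
\[
\left|\frac{r_n}{r}-1\right|\le\varepsilon_n\qquad\text{for all }n\ge1 .
\]
\end{theorem}

For $k\ge1$ let $A_k(m)=q_{2k}r_{2k}^{m-2k}$ if $m\ge2k$, and $A_k(m)=q_m$ otherwise. We measure the error by $\Delta_k(m)=|\log(q_m/A_k(m))|$. Both numbers lie in $(0,1]$, so $\Delta_k(m)$ also bounds $|q_m-A_k(m)|$.

\begin{theorem}\label{T2}
If $p<1/4$ and $m\ge2k$, then
\begin{equation}\label{general}
\Delta_k(m)\le(m-2k)\eta_{2k}+\sum_{n=2k+1}^m\eta_n\le\frac{2m\,\theta^{k+1}}{1-\theta^{k+1}} .
\end{equation}
Moreover, with $C_k$ depending only on $k$,
\begin{align}
\Delta_1(m)&\le f(m,p):=(m+2+7mp)\,p^2 &&\text{if }p\le0.1,\label{first}\\
\Delta_k(m)&\le(1+C_kp)\,m\,p^{k+1}&&\text{if }p\le2/9.\label{sharp}
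\end{align}
\end{theorem}
\noindent
Since $K\ge11$, the bound in Eq.~\eqref{first} is smaller than that in Eq.~\eqref{old} for all $m$ and $p$.

Now consider a field. For $\bJ\le\bL$ with positive integer coordinates, set
\begin{equation}\label{Lambda}
\Lambda(\bJ)=\sum_{\boldsymbol\delta\in\{0,1\}^d}\ \prod_{j=1}^d w_j(\delta_j)\ \log Q(\bJ-\boldsymbol\delta),
\end{equation}
where $w_j(0)=L_j-J_j+1$ and $w_j(1)=-(L_j-J_j)$. Define $A_k(\bL)=\exp\Lambda(\bJ)$ with $J_j=\min\{2k,L_j\}$, or $A_k(\bL)=0$ if $Q(\bJ)=0$. For $d=2$ and $L_1,L_2\ge2$, the first approximation is
\[
A_1(L_1,L_2)=\frac{Q_{33}^{(L_1-1)(L_2-1)}\,Q_{22}^{(L_1-2)(L_2-2)}}{Q_{32}^{(L_1-1)(L_2-2)}\,Q_{23}^{(L_1-2)(L_2-1)}} .
\]

\begin{theorem}\label{T3}
Let $(V_\bi)$ be stationary and $1$-dependent along the axes, and let $k\ge1$. The constants below depend only on their subscripts.
\begin{enumerate}
\item[(a)] If $Mp\le\frac29\max_jL_j$, then
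\begin{equation}\label{field}
\left|\log\frac{Q(\bL)}{A_k(\bL)}\right|
\le3d\,2^dM\sum_{l\ge k}\min\left\{3(2l+2)^{d-1}p,\tfrac23\right\}^{l+1}\le C_{d,k}Mp^{k+1}.
\end{equation}
For $d=2$ the left side is also at most $(b_k+C'_kp)L_1L_2\,p^{k+1}$, where $b_k=\sum_{i=2k-1}^{2k+2}i^{k+1}$.
\item[(b)] For every $\bL$ and every level $x$,
\begin{equation}\label{uniform}
\big|Q(\bL)-\min\{A_k(\bL),\bar Q\}\big|\le C'_{d,k}\,M^{-k}.
\end{equation}
\end{enumerate}
\end{theorem}

The next theorem, proved in Section~\ref{sec4}, states in what sense these bounds are optimal.

\begin{theorem}\label{T4}
Let $d,k\ge1$.
\begin{enumerate}
\item[(a)] For each $p\in[1/4,1)$ there is a two-block factor with $1-q_1=p$, $r_n\to r>0$ and $r_n/r-1=1/(n+1)$ for all $n\ge2$.
\item[(b)] There are two-block factors with $\lim_{m}\Delta_k(m)/m\sim p^{k+1}$ as $p\to0$.
\item[(c)] There is $c_k>0$ such that, whenever $M$ is large enough, there exist two block-factor fields, $1$-dependent along the axes, with $Q(\ba)=Q'(\ba)$ for all $\ba\le(2k,\dots,2k)$ and $|Q(\bL)-Q'(\bL)|\ge c_kM^{-k}$.
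\end{enumerate}
\end{theorem}
\noindent
By (c), no formula in the probabilities of boxes of side at most $2k$ improves the order in Eq.~\eqref{uniform}.

\subsection{Convergence of the ratios}
\noindent
The idea is to work with the probabilities of a run of exceedances that follows a very long run of non-exceedances. These satisfy a family of quadratic inequalities, and the reciprocal of their generating function encodes the errors $r_n/r-1$.

\begin{lemma}\label{L1}
Let $p<1/4$. The limit $r=\lim q_n^{1/n}$ exists and $r\ge1-\theta/2$. There are numbers $\sigma_i\ge0$ with $\sigma_0=1$ such that
\begin{gather}
r(1+\sigma_1)=1,\qquad r^2(\sigma_1+\sigma_2)=p,\label{init}\\
\sigma_{i+j+1}\le\sigma_j(\sigma_i+\sigma_{i+1}),\qquad i,j\ge0.\label{key}
\end{gather}
If $G(z)=\sum\sigma_iz^i$ and $1/G(z)=\sum\tau_nz^n$, then for $n\ge1$
\begin{equation}\label{tau}
q_n-rq_{n-1}=(-r)^{n+1}\tau_{n+1}\qquad\text{and}\qquad|r_n/r-1|\le|\tau_{n+1}| .
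\end{equation}
\end{lemma}

\begin{proof}
Let $P(n,i)$ be the probability that $W_1,\dots,W_n\le x$ and $W_{n+1},\dots,W_{n+i}>x$. Put $p_i=P(0,i)$, so that $p_0=1$ and $p_1=p$.

As in the local lemma, $q_{n-1}-q_n=P(n-1,1)\le pq_{n-2}$. Thus $r_n\ge1-p/r_{n-1}$, and induction from $r_0=1$ gives $r_n\ge1-\theta/2$. Dropping the condition on $W_a$ gives $q_{a+b-1}\le q_{a-1}q_{b-1}$. By Fekete's lemma, $r$ exists and $q_{n-1}\ge r^n$. Clearly $r\ge1-\theta/2$.

For $0\le z<1/r$ let $P_i(z)=\sum_{n\ge0}P(n,i)z^n$. By $1$-dependence, $P(n,i)+P(n-1,i+1)=q_{n-1}p_i$ for $n\ge1$. Therefore
\begin{equation}\label{rec}
P_i(z)+zP_{i+1}(z)=p_i\big(1+zP_0(z)\big).
\end{equation}
Since $q_n\ge r^{n+1}$, we have $P_0(z)\to\infty$ as $z\uparrow1/r$. Divide Eq.~\eqref{rec} by $P_0(z)$. Induction on $i$ shows that the limits $\sigma_i=r^{-i}\lim_{z\uparrow1/r}P_i(z)/P_0(z)$ exist and satisfy
\begin{equation}\label{psigma}
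p_i=r^{i+1}(\sigma_i+\sigma_{i+1}).
\end{equation}
The cases $i=0,1$ give Eq.~\eqref{init}. Dropping the condition on $W_{n+j+1}$ gives $P(n,i+j+1)\le P(n,j)p_i$. Together with Eq.~\eqref{psigma}, this yields Eq.~\eqref{key}.

Let $D(z)=1+zP_0(z)=\sum_{n\ge0}q_{n-1}z^n$. Multiply Eq.~\eqref{rec} by $(-z)^i$ and sum over $i$ as formal power series. The left side telescopes to $P_0(z)$, and we recover the known identity
\begin{equation}\label{invol}
D(z)\Big(1+\sum_{i\ge0}p_i(-z)^{i+1}\Big)=1
\end{equation}
(see \citet{Haiman} and \citet{PitmanYou}). By Eq.~\eqref{psigma}, substituting $-z/r$ for $z$ turns the second factor into $(1+z)G(z)$. So $1/G(z)=(1+z)D(-z/r)$, which is the first part of Eq.~\eqref{tau}. The second part follows from $q_{n-1}\ge r^n$.
\end{proof}

We write $\preceq$ for coefficientwise inequality of formal power series. The next lemma uses a multiplier in the manner of the Enestr\"om--Kakeya theorem.

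\begin{lemma}\label{L2}
Let $G,R\succeq0$ with $G(0)=1$ and $R(0)=0$. If $G-1\preceq RG$, then
\[
\left|[z^n]\frac1G\right|\le[z^n]\frac1{1-R}\qquad\text{for all }n .
\]
\end{lemma}

\begin{proof}
We have $(1-R)G=1-F$ with $F\succeq0$ and $F(0)=0$. Put $U=1/(1-F)$. Then $0\preceq U\preceq UG=1/(1-R)$, and hence $0\preceq RU\preceq R/(1-R)\preceq1/(1-R)$. Since $1/G=U-RU$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Write $y=\sigma_1$, $v=\sigma_2$ and $u=y+v$. Eq.~\eqref{init} and $r\ge1-\theta/2$ give
\begin{equation}\label{yu}
y\le\kappa,\qquad u=p(1+y)^2\le\kappa .
\end{equation}
By Eq.~\eqref{key} with $j=1$ and $j=2$ respectively, Lemma~\ref{L2} applies to both
\[
R_1=y(z+z^2)\qquad\text{and}\qquad R_2=yz+v(z^2+z^3).
\]
The choice $R_1$ gives $|\tau_n|\le\gamma_n$.

We claim next that $|\tau_n|\le\theta^{\lceil n/2\rceil}$. Let $g_n=[z^n](1-R)^{-1}$, where $R=R_1$ if $y\le\theta/2$ and $R=R_2$ otherwise. It suffices to prove $g_n\le\theta^{h}$, where $h=\lceil n/2\rceil$. We use induction, starting from $g_0=1$ and $g_n=0$ for $n<0$. The induction hypothesis gives $g_{n-1},g_{n-2}\le\theta^{h-1}$ and $g_{n-3}\le\theta^{h-2}$. If $y\le\theta/2$, then $g_n=y(g_{n-1}+g_{n-2})\le\theta^h$. If $\theta/2<y\le\kappa$, then
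\[
g_n=yg_{n-1}+vg_{n-2}+vg_{n-3}\le\theta^h\Phi(y),\qquad
\Phi(y)=\frac{p(1+y)^2}{\theta}+\frac{p(1+y)^2-y}{\theta^2}.
\]
The function $\Phi$ is convex, and
\[
\Phi(\theta/2)=\frac34+\frac\theta8-\frac{3\theta^2}{16}-\frac{\theta^3}{16}<1,\qquad \Phi(\kappa)=\frac\kappa\theta\le1 .
\]
So $\Phi(y)\le1$, and the claim holds. By Eq.~\eqref{tau}, $r_n\to r$ and the theorem is proved for $n\ne2$.

For $n=2$ put $t=y+y^2-v$. Eq.~\eqref{key} gives $t\ge0$ and $\sigma_3\le yu$, and Eq.~\eqref{init} gives $q_1=r^2(1+t)$. By Eq.~\eqref{tau},
\[
\frac{r_2}r-1=\frac{-\tau_3}{1+t}=\frac{\sigma_3-2yv+y^3}{1+t}.
\]
This is at least $-2yv\ge-u^2/2$. It is at most $yt/(1+t)$, and $t/(1+t)\le y$ because $t\le y+y^2$. Eq.~\eqref{yu} finishes the proof.
\end{proof}

\subsection{Computing the error bounds}

\begin{proof}[Proof of Theorem~\ref{T2}]
Eq.~\eqref{general} follows from Theorem~\ref{T1}, the inequality $|\log(1+t)|\le|t|/(1-|t|)$, and
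\begin{equation}\label{sum}
\log\frac{q_m}{A_k(m)}=\sum_{n=2k+1}^m\left(\log\frac{r_n}r-\log\frac{r_{2k}}r\right).
\end{equation}

Let $p\le0.1$. The function $\kappa$ is a power series in $p$ with nonnegative coefficients, and hence so is $\eta_2/p^2=(1+\kappa)^4/(1-\kappa^2)$. At $p=0.1$ we have $\kappa<0.1271$ and $\eta_2/p^2<1.7$. By convexity, $\eta_2\le(1+7p)p^2$. Next, $\sum_{n\ge3}\eta_n\le\Sigma/(1-\Sigma)$, where
\[
\Sigma=\sum_{n\ge4}\gamma_n=\kappa^2+7\kappa^3+\frac{16\kappa^4}{1-2\kappa}.
\]
The ratio $\Sigma/p^2$ increases with $p$ and is less than $3.7$ at $p=0.1$. Thus $\sum_{n\ge3}\eta_n\le4p^2$, and Eq.~\eqref{first} follows.

For Eq.~\eqref{sharp}, the main step is the estimate
\begin{equation}\label{odd}
|\tau_{2k+1}|\le u^{k+1}\big(1+O_k(u)\big).
\end{equation}
Put $e_l=\sigma_{2l}/u^l$, $o_l=\sigma_{2l+1}/u^{l+1}$ and $a=o_0=y/u\in[0,1]$. Then $e_0=1$ and $e_1=1-a$. Eq.~\eqref{key} with $i=1$ shows that both sequences are nonincreasing. With $j=1$ and $i=2l$ it gives $e_{l+1}\le ae_l+u$.

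Let $E(w)=\sum e_lw^l$ and $\Omega(w)=\sum o_lw^l$. For $w=uz^2$ we have $G(z)=E(w)+uz\,\Omega(w)$, so
\[
\tau_{2k+1}=-u^{k+1}\,[w^k]\frac{\Omega}{E^2-uw\,\Omega^2}.
\]
Define $\bar e_0=1$, $\bar e_{l+1}=\min\{e_{l+1},a\bar e_l\}$ and $\bar E=\sum\bar e_lw^l$. By induction, $0\le e_l-\bar e_l\le lu$. The coefficient above is a fixed polynomial in the variables $u,e_1,\dots,e_k,o_0,\dots,o_k\in[0,1]$. It therefore differs from $[w^k]\,\Omega/\bar E^2$ by $O_k(u)$.

By construction,
\[
(1-aw)\bar E=1-F_1,\qquad(1-w)\bar E=1-F_2,\qquad(1-w)\Omega=a-F_3,
\]
where the $F_i$ have no constant term, $F_1\succeq0$, $F_2\succeq aw$, $F_3\succeq0$ and $F_3(1)\le a$. Consequently
\[
B:=\frac1{(1-w)\bar E^2}=\frac1{1-F_1}\left(1+\frac{F_2-aw}{1-F_2}\right)\succeq0 .
\]
It follows that $B\preceq B\bar E^2=1/(1-w)$, so the coefficients of $B$ lie in $[0,1]$. Then $\Omega/\bar E^2=aB-F_3B$ is a difference of two series with coefficients in $[0,1]$. This proves Eq.~\eqref{odd}.

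For $p\le2/9$ we have $\theta\le\min\{3p,2/3\}$ and $u\le\kappa=p+O(p^2)$. By Eqs.~\eqref{tau} and \eqref{odd}, $|r_{2k}/r-1|\le p^{k+1}+O_k(p^{k+2})$. The same bound holds for $r_{2k+1}$, because $\gamma_{2k+2}=\kappa^{k+1}+O_k(\kappa^{k+2})$. Finally, $\varepsilon_n\le(3p)^{k+2}$ for $n\ge2k+2$, and $\varepsilon_n\le4/9$ for all $n\ge2$. Eq.~\eqref{sum} now gives $\Delta_k(m)\le(m-2k+1)p^{k+1}+O_k(mp^{k+2})$.
\end{proof}

\subsection{Passing to higher dimensions}
\noindent
Treating the axes one at a time requires strips as long as the region, and this produces the extra factor $L_1$ in the earlier bound. We enlarge all sides of the box in turn instead. A wide strip then occurs only together with an approximation of high order.

\begin{proof}[Proof of Theorem~\ref{T3}]
(a) Relabel the axes so that $L_d$ is the largest side. Fix a direction $j$ and a box in the other $d-1$ coordinates. The maxima over the successive translates of this box in direction $j$ form a stationary $1$-dependent sequence. Its exceedance probability is at most $p$ times the volume of the box. Taking $j=d$ and the full cross-section, Theorem~\ref{T1} shows that $Q(\bL)>0$. So $\Lambda(\bJ)$ is defined for all $\bJ\le\bL$, and $\Lambda(\bL)=\log Q(\bL)$.

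Start from $J_j=\min\{2k,L_j\}$ and proceed in rounds $l=k,k+1,\dots$. In round $l$ visit $j=1,\dots,d$ in this order. If $L_j>2l$, raise $J_j$ from $2l$ to $\min\{2l+2,L_j\}$. After finitely many steps, $\bJ=\bL$.

Consider the step in direction $j$ of round $l$. At that moment
\[
\prod_{i\ne j}J_i\le\min\{(2l+2)^{d-1},\,M/L_d\}.
\]
The second bound is clear for $j=d$, and for $j<d$ it holds because $J_d\le2l<L_j$. Fix $(\delta_i)_{i\ne j}$ with nonzero weight, and take the sequence with cross-section $(J_i-\delta_i)_{i\ne j}$. Its exceedance probability is at most $\min\{(2l+2)^{d-1}p,2/9\}$, so its parameter $\theta$ is at most
\[
\theta_l=\min\{3(2l+2)^{d-1}p,\,2/3\}.
\]
For this sequence, $\sum_{\delta_j}w_j(\delta_j)\log Q(\bJ-\boldsymbol\delta)$ equals $\log A_l(L_j)$ before the step and $\log A_{l+1}(L_j)$ after it. By Eq.~\eqref{general}, it changes by at most
\[
\Delta_l(L_j)+\Delta_{l+1}(L_j)\le\tfrac{18}5\left(1+\tfrac23\right)L_j\theta_l^{l+1}=6L_j\theta_l^{l+1}.
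\]
There are at most $2^{d-1}$ choices of $(\delta_i)_{i\ne j}$, and $|w_i|\le L_i$. So the step changes $\Lambda$ by at most $3\cdot2^dM\theta_l^{l+1}$. Summing over $j$ and $l$ gives the first inequality in Eq.~\eqref{field}. The second follows from
\[
\theta_l^{l+1}\le\big(3(2l+2)^{d-1}p\big)^{k+1}(2/3)^{l-k}.
\]

For $d=2$, round $k$ involves at most four sequences, of widths at most $2k-1$, $2k$, $2k+1$ and $2k+2$ respectively. By Eq.~\eqref{sharp}, it contributes at most $b_kMp^{k+1}+O_k(Mp^{k+2})$. The later rounds contribute $O_k(Mp^{k+2})$.

(b) By Eq.~\eqref{apriori}, both numbers being compared lie in $[0,\bar Q]$, and $\bar Q\le e^{-Mp/2^d}$. Under the hypothesis of (a), their difference is at most
\[
\bar Q\left|\log\frac{Q(\bL)}{A_k(\bL)}\right|\le C_{d,k}M^{-k}\sup_{t>0}t^{k+1}e^{-t/2^d}.
\]
Otherwise $Mp>\frac29M^{1/d}$, and then $\bar Q\le\exp(-2^{1-d}M^{1/d}/9)=O_{d,k}(M^{-k})$.
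\end{proof}

\begin{remark}\label{R1}
Since $b_1=30$, the gain from Theorem~\ref{T3}(a) with $k=1$ appears only for fairly large regions. For small regions the two-step route remains available. Let $L_1,L_2\ge2$ and assume, as \citet{AP2014} do, that $Q(L_1,1)\ge0.9$ and $Q_{23}\ge0.9$. Applying Eq.~\eqref{first} along the second axis and then along the first gives
\[
\left|\log\frac{\PP(S\le x)}{A_1(L_1,L_2)}\right|\le f\big(L_2,1-Q(L_1,1)\big)+L_2\sum_{s=2}^3f(L_1,1-Q_{2s}).
\]
Each of the three terms is smaller than the corresponding term of their theoretical error $E_{app}$. So $A_1$ has the smaller guaranteed error wherever their bound applies.
\end{remark}

\section{Examples and numerical results}\label{sec4}
\noindent
The first three examples prove the three parts of Theorem~\ref{T4}. The fourth shows that the factor $L_1$ removed above is a real error of the earlier formula. In all of them $x=0$.

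\subsection{Example 1: the threshold $1/4$}
\noindent
Let $U_i$ be i.i.d., taking the values $0,1,2$ with probabilities $b,b,1-2b$, where $0<b\le1/2$. Put $W_i=0$ if $U_i\le U_{i+1}\le1$, and $W_i=1$ otherwise. Counting nondecreasing binary words gives $q_m=(m+2)b^{m+1}$ for $m\ge1$. Thus $p=1-3b^2$ covers $[1/4,1)$, $r=b$, and $r_n/r-1=1/(n+1)$ for $n\ge2$. This proves (a). The case $b=1/2$ is a well-known critical process (see \citet{HL2016}).

\begin{remark}
For $0.246\le p<1/4$ the exact worst-case rate of convergence of $r_n$ is $\kappa$. Indeed, in this range $\kappa^2(1+\kappa)\ge1$, and Eq.~\eqref{yu} gives $v=(\kappa-y)(1-\kappa y)/(1+\kappa)^2$. Hence $R_2(1/\kappa)\le1$, and Lemma~\ref{L2} gives $|r_n/r-1|\le\kappa^{n+1}$. If the probabilities above are replaced by $1-\theta/2,\theta/2,0$, then $r_n/r-1=\kappa^{n+1}(1-\kappa)/(1-\kappa^{n+1})$.
\end{remark}

\subsection{Example 2: two consecutive successes}
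\noindent
Let $\xi_i$ be i.i.d. Bernoulli variables of parameter $t$, and let $W_i=\xi_i\xi_{i+1}$. Then $p=t^2$ and $q_n=(1-t)q_{n-1}+t(1-t)q_{n-2}$ for $n\ge1$. The characteristic roots $r>0>r'$ satisfy $1-r\sim t^2$ and $r'\sim-t$ as $t\to0$, and $q_n-rq_{n-1}=(r')^n(1-r)$. Therefore
\[
\lim_{m\to\infty}\frac{\Delta_k(m)}m=\left|\log\frac{r_{2k}}r\right|\sim t^{2k+2}=p^{k+1},
\]
which proves (b).

\subsection{Example 3: two fields that agree on small boxes}
\noindent
Let $n=2k+1$. Take independent variables $\xi_i$ (Bernoulli of parameter $t$), $\zeta_i$ (uniform on $[-1,1]$) and $\chi_{i,1},\dots,\chi_{i,n-1}$ (uniform signs). Set $\chi_{i,0}=\chi_{i,n}=1$ and
\[
Z_i=\frac1n\sum_{j=0}^{n-1}\chi_{i,j}\chi_{i+1,j+1},\qquad
W_i=\xi_i\xi_{i+1}\mathbf 1_{\{\zeta_i\le Z_i\}},\qquad
W_i'=\xi_i\xi_{i+1}\mathbf 1_{\{\zeta_i\le0\}} .
\]
Both sequences are two-block factors. In the notation of the proof of Lemma~\ref{L1}, $p'_m=2^{-m}t^{m+1}$ and $p_m=p'_m\,\EE\prod_{i\le m}(1+Z_i)$ for $m\ge1$.

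In the expansion of $\EE(Z_1\cdots Z_l)$, the term indexed by $(j_1,\dots,j_l)$ survives only if $j_1\equiv0$, $j_{i+1}\equiv j_i+1$ and $j_l+1\equiv0$ modulo $n$. So this expectation is $0$ for $0<l<n$ and $n^{-n}$ for $l=n$. The expectation of a product of distinct $Z_i$ factorizes over maximal intervals of indices. With $\beta=(2n)^{-n}t^{2k+2}$, we obtain
\[
p_m=p_m'\quad(m\le2k),\qquad p_n-p_n'=\beta,\qquad p_{n+1}-p'_{n+1}=O_k(t\beta).
\]
Eq.~\eqref{invol} reads $q_m=\sum_{i=0}^m(-1)^ip_iq_{m-i-1}$. Hence
\[
q_m=q_m'\quad(m\le2k),\qquad q_n-q_n'=-\beta,\qquad q_{n+1}-q_{n+1}'=-2\beta+O_k(t\beta).
\]
Insert these values in $A_{k+1}(m)$ and apply Eq.~\eqref{sharp} to both sequences, with $k+1$ in place of $k$ and $p=t^2/2$. For small $t$ and all $m\ge2k+2$, this gives
\[
\log(q_m/q_m')=-(m-2k)\beta+O_k(mt\beta).
\]

Now place independent copies of each sequence on the lines parallel to the longest side of the region. Take $m=\max_jL_j\ge M^{1/d}$ and $t=M^{-1/2}$. Then $Q(\ba)=Q'(\ba)$ for $\ba\le(2k,\dots,2k)$. As $M\to\infty$,
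\[
\log\frac{Q(\bL)}{Q'(\bL)}=\frac Mm\log\frac{q_m}{q'_m}=-(1+o(1))(2n)^{-n}M^{-k}.
\]
Both probabilities are at least $1-Mp=1/2$, so (c) follows.

\subsection{Example 4: a Bernoulli scan}
\noindent
Let the $X_{i,j}$ be i.i.d. Bernoulli variables with $\PP(X_{i,j}=0)=e^{-1/L^2}$. Take $m_1=m_2=2$ and $L_1=L_2=L$. Then $\log Q(a,b)=-(a+1)(b+1)/L^2$ is affine in each variable, so $A_1$ is exact.

Write $H(q_1,q_2,m)$ for the fraction in Eq.~\eqref{old}. The formula of \citet{AP2014} is $H(H_2,H_3,L)$, where $H_s=H(Q_{2s},Q_{3s},L)$. With $\rho=(L+1)/L^2$, Eq.~\eqref{old} gives $H_s=e^{-s\rho}+O(L^{-3})$. Thus $H_2-H_3=\rho-\frac52\rho^2+O(L^{-3})$, and
\[
\log H(H_2,H_3,L)=-\rho-L(\rho-\rho^2)+O(L^{-2})=\log\PP(S\le0)+\frac1L+O(L^{-2}).
\]
The error of that formula is therefore asymptotic to $e^{-1}L^{-1}$. Eq.~\eqref{uniform} guarantees $O(L^{-2})$ from the same four probabilities, for every model and every level.

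\subsection{Numerical values of the bounds}
\noindent
Each one-dimensional bound has the form $am+b$. Table~\ref{tab1} lists the coefficient $a$. The earlier bounds are evaluated at $\alpha=p$, with the values of $K$ from \citet[Table 1]{Am2012}.

\begin{table}[ht]
\caption{Coefficient of $m$ in the error bounds}\label{tab1}
\centering\small
\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{order $p^2$}&\multicolumn{2}{c}{order $p^3$}&order $p^4$\\
$p$&$(1+Kp)p^2$&$\eta_2$&$Kp^3$&$\eta_4$&$\eta_6$\\
\midrule
0.01&$1.16\cdot10^{-4}$&$1.05\cdot10^{-4}$&$1.59\cdot10^{-5}$&$3.24\cdot10^{-6}$&$4.45\cdot10^{-8}$\\
0.05&$5.16\cdot10^{-3}$&$3.12\cdot10^{-3}$&$2.66\cdot10^{-3}$&$5.59\cdot10^{-4}$&$4.42\cdot10^{-5}$\\
0.10&$4.86\cdot10^{-2}$&$1.64\cdot10^{-2}$&$3.86\cdot10^{-2}$&$7.28\cdot10^{-3}$&$1.40\cdot10^{-3}$\\
0.15&--&$5.34\cdot10^{-2}$&--&$4.73\cdot10^{-2}$&$1.72\cdot10^{-2}$\\
\bottomrule
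\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
\noindent
The ratios $q_n/q_{n-1}$ converge geometrically for all stationary $1$-dependent sequences with exceedance probability $p$ exactly when $p<1/4$. The $k$-th product approximation has worst-case error asymptotic to $p^{k+1}$ per term. For a block-factor scan statistic on $M$ blocks, this leads to an error $O(M^{-k})$ at all levels, and no formula using the same boxes achieves a better order for all block-factor fields. We have not optimized the constants for $d\ge2$. The bounds treat the box probabilities as exact; if they are estimated by Monte Carlo, a simulation error must be added, as in \citet{AP2014}.

\end{document}
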